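\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\zLD}{\zeta^{LD}}
\newcommand{\tm}{t_{\max}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Superpolynomial Lower Bound for Frank-Wolfe Progressive Hedging in Stochastic Mixed-Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FW-PH algorithm of Boland et al.\ computes the Lagrangian dual value of a stochastic mixed-integer program (SMIP) by spending $\tm$ Frank-Wolfe-type steps on each progressive hedging subproblem. We show that it has no polynomial iteration bound, even for constant accuracy. For each fixed $\tm$, we construct three-scenario SMIPs of polynomial size, with $n$ first-stage variables, on which FW-PH with its standard initialization leaves a constant gap for $\exp(\Omega(n^{1/3}))$ iterations. This holds for every linearization parameter in $[0,1]$ and every schedule of penalties between $2\tm$ and a prescribed upper limit. The first-stage diameter $D$ and the norm of an optimal multiplier are bounded by absolute constants, and exact progressive hedging finds an optimal multiplier in one iteration. For fixed $\tm$ and a fixed penalty $\rho$, the largest gap that can persist in this way is of order $\rho D^2$. With a warm start and larger penalties, a bound of $\exp(\Omega(n^{1/4}))$ holds for binary first-stage variables.
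\end{abstract}

\section{Introduction}\label{Sec1}

Scenario decomposition is a principal source of lower bounds for stochastic mixed-integer programs (SMIPs). Each evaluation of such a bound takes one mixed-integer linear program (MILP) per scenario, so a method for improving the bound is judged mainly by the number of evaluations it needs. In this paper, we show that this number can be superpolynomial for Frank-Wolfe progressive hedging (FW-PH) \cite{FWPH}, on problems whose Lagrangian dual is easy for other methods.

A two-stage SMIP with finite scenario set $\SC$ and probabilities $p_s>0$ has the form
\[
\min_{x,y}\Big\{\sum_{s\in\SC}p_s(c^\top x+q_s^\top y_s) : (x,y_s)\in K_s,\ s\in\SC\Big\}.
\]
Each $K_s$ is a bounded mixed-integer linear set whose constraints include $x\in X$, where $X\subset\R^n$ has Euclidean diameter $D$. Recourse is \emph{relatively complete} if every $x\in X$ extends to a point of every $K_s$. A \emph{column} of scenario $s$ is a pair $(x,f)$ with $f=c^\top x+q_s^\top y$ for some $(x,y)\in K_s$, and $C_s$ denotes the set of these columns. Let
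\[
\phi_s(\omega_s):=\min\{f+\omega_s^\top x:(x,f)\in C_s\},\qquad
\phi(\omega):=\sum_{s\in\SC}p_s\phi_s(\omega_s).
\]
Relaxing nonanticipativity gives the Lagrangian dual value \cite{CS}
\begin{equation}\label{EqLD}
\begin{aligned}
\zLD&:=\max\Big\{\phi(\omega):\sum_s p_s\omega_s=0\Big\}\\
&\phantom{:}=\min_{z,f}\Big\{\sum_s p_sf_s:(z,f_s)\in\conv(C_s),\ s\in\SC\Big\}.
\end{aligned}
\end{equation}

Progressive hedging \cite{RW}, applied to the minimization in \eqref{EqLD} with penalty $\rho$, solves a quadratic program (QP) over each $\conv(C_s)$ at every iteration. We call this method \emph{exact PH}. Boland, Christiansen, Dandurand, Eberhard, Linderoth, Luedtke, and Oliveira \cite{FWPH} replace each of these QPs by $\tm$ steps of simplicial decomposition, and keep every column found. They prove that the resulting bounds $\phi^k$ converge to $\zLD$ for every $\rho>0$, provided that $\tm\ge2$ or the initial inner approximations have a common first-stage point. In their experiments $\tm=1$ suffices and large penalties work well. The method has since been used within other algorithms \cite{BO} and as a benchmark \cite{KLM}. The convergence proof waits until the inner approximations stop growing, and so it gives no useful iteration bound.

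Earlier work suggests that a polynomial bound might hold. In dual terms, FW-PH is a cutting-plane method with a proximal term. Without that term, the cutting-plane method can need exponentially many iterations \cite[Section 3.3.2]{Nesterov}. Proximal bundle methods, which have the proximal term and a test for moving its center, have polynomial bounds that do not depend on the dimension \cite{Kiwiel,DG,LM}. So does a conditional gradient augmented Lagrangian method with controlled dual steps \cite{YFC}. FW-PH has the proximal term and full memory, but it updates the multipliers unconditionally. A variant with a serious step test is developed in \cite{SDMGS}. We know of no published lower bound specific to FW-PH. General oracle lower bounds say nothing about constant accuracy on well-scaled problems, where the subgradient method needs only a constant number of steps \cite[Section 3.2.3]{Nesterov}.

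Our main contribution is Proposition~\ref{PropMain}. For any $T$ and $N$, it gives an SMIP with $n=O(T\log^3N)$ and $D\le9$ on which
\[
\zLD-\phi^k\ge 1/15\qquad\text{for }k=1,\dots,N.
\]
FW-PH is initialized as in the experiments of \cite{FWPH}. One instance serves for all $\tm\le T$, all values in $[0,1]$ of the linearization parameter $\alpha$, and all penalties between $2\tm$ and a prescribed limit $\bar\rho$, even if they change between iterations. Its encoding length is polynomial in $T$, $\log N$, and $\log\bar\rho$. It has an optimal multiplier of norm at most $3$, and exact PH reaches an optimal multiplier in one iteration. The delay is therefore caused entirely by the truncation of the inner loop.

After rescaling costs, the gap is of order $\rho D^2/\tm$. For fixed $\tm$ this is the largest possible order, because FW-PH with $\alpha\in[0,1]$ always reaches a gap of $O(\rho D^2)$ in a number of iterations that does not depend on $n$ (Proposition~\ref{PropUpper}). Thus, in the worst case, the accuracy that FW-PH attains in polynomial time is of the order guaranteed by the subgradient method with constant step $\rho$.

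The mechanism is as follows. The common point supplied by the initialization is a suboptimal solution, and it contributes a constant cut to the dual model. While that cut is active, each QP is a projection onto a level set of the model, whatever the penalty. We design cuts that push the multiplier in a nearly new direction at every step and never make this level set empty. The main work is to fit $NT$ such steps into dimension $O(T\log^3N)$ while keeping the optimality conditions of every QP exact.

The remaining sections proceed as follows. Section~\ref{Sec2} states FW-PH and proves the upper bound. Section~\ref{Sec3} contains the construction and the lower bound. Section~\ref{Sec4} treats binary first-stage variables, and Section~\ref{Sec5} discusses what remains open.

\section{FW-PH and Cutting-Plane Models}\label{Sec2}

Algorithm~\ref{Alg} is Algorithm~3 of \cite{FWPH}, written in terms of columns. We omit the outer stopping test, which can only truncate the sequence of bounds. As in the convergence proof of \cite{FWPH}, the inner loop may be left early only when it has solved its subproblem over $\conv(C_s)$ exactly. Such exits do not affect our arguments.

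\begin{algorithm}[ht]
\caption{FW-PH with initial column sets $V_s$, points $x^0_s\in\conv(X)$, and multipliers satisfying $\sum_sp_s\omega^0_s=0$.}\label{Alg}
\begin{algorithmic}[1]
\State $z^0\gets\sum_sp_sx_s^0$, and $\omega_s^1\gets\omega_s^0+\rho(x_s^0-z^0)$ for $s\in\SC$
\For{$k=1,2,\dots$}
 \For{$s\in\SC$}
  \State $x\gets(1-\alpha)z^{k-1}+\alpha x_s^{k-1}$
  \For{$t=1,\dots,\tm$}
   \State $\widehat\omega\gets\omega_s^k+\rho(x-z^{k-1})$
   \State add to $V_s$ a column attaining $\phi_s(\widehat\omega)$ \Comment{MILP}
   \State \textbf{if} $t=1$ \textbf{then} $\phi_s^k\gets\phi_s(\widehat\omega)$
   \State $(x,f)\gets\argmin\limits_{(x,f)\in\conv(V_s)} f+(\omega_s^k)^\top x+\frac\rho2\norm{x-z^{k-1}}^2$ \Comment{QP}
  \EndFor
  \State $(x_s^k,f_s^k)\gets(x,f)$
 \EndFor
 \State $\phi^k\gets\sum_sp_s\phi_s^k$, and $z^k\gets\sum_sp_sx_s^k$
 \State $\omega_s^{k+1}\gets\omega_s^k+\rho(x_s^k-z^k)$ for $s\in\SC$
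\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{standard initialization} is Algorithm~4 of \cite{FWPH} with $\omega^0=0$. It takes $(x_s^0,f_s^0)$ to be a cheapest column of scenario $s$. The set $V_s$ consists of this column and a cheapest column of scenario $s$ with first-stage part $x_1^0$.

\subsection{Accuracy reached in the early iterations}

We first identify the accuracy that FW-PH is sure to reach quickly. The proof combines the usual estimates for the Frank-Wolfe method \cite{Jaggi} and for the alternating direction method of multipliers \cite{HY}.

\begin{proposition}\label{PropUpper}
Let $\omega^*$ and $z^*$ be optimal in \eqref{EqLD}, let $\alpha\in[0,1]$, and put
$R^2:=\sum_sp_s\norm{\omega_s^1-\omega_s^*}^2+\rho^2\norm{z^0-z^*}^2$.
For every positive integer $N\ge R^2\sqrt{\tm+3}/(4\rho^2D^2)$,
\[
\zLD-\max_{k\le N+1}\phi^k\le\frac{6\rho D^2}{(\tm+3)^{1/4}}.
\]
\end{proposition}

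\begin{proof}
Fix $k$ and $s$. Let $\Delta_t$ be the excess of the QP objective after inner step $t$ over its minimum on $\conv(C_s)$. At the same point $(x,f)$, let $\Gamma_t:=f+\widehat\omega^\top x-\phi_s(\widehat\omega)$, where $\widehat\omega=\omega^k_s+\rho(x-z^{k-1})$. By convexity, $\Gamma_t\ge\Delta_t$.

On $\conv(C_s)$, the objective exceeds its linearization at any point of $\conv(X)$ by an amount in $[0,\rho D^2/2]$. The first MILP minimizes such a linearization, so $\Delta_1\le\rho D^2/2$. Moving a fraction $\gamma\in[0,1]$ of the way to a column attaining $\phi_s(\widehat\omega)$ lowers the objective by at least $\gamma\Gamma_t-\gamma^2\rho D^2/2$. With $\gamma=2/(t+3)$, induction gives $\Delta_t\le2\rho D^2/(t+3)$. The decrease cannot exceed $\Delta_t$, so the choice $\gamma=2/\sqrt{\tm+3}$ gives
\begin{equation}\label{EqGamma}
\Gamma_{\tm}\le\Gamma:=2\rho D^2/\sqrt{\tm+3}.
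\end{equation}

For the rest of the proof, use the inner product $\ip ab=\sum_sp_sa_s^\top b_s$ and its norm, and regard each $z$ as constant across scenarios. Set
\begin{align*}
\widehat\omega^k&:=\omega^k+\rho(x^k-z^{k-1}),&
G_k&:=\zLD+\ip{\widehat\omega^k}{z^*}-\phi(\widehat\omega^k),\\
r_k^2&:=\norm{x^k-z^k}^2+\norm{z^k-z^{k-1}}^2,&
E_k&:=\norm{\omega^k-\omega^*}^2+\rho^2\norm{z^{k-1}-z^*}^2.
\end{align*}
The primal solution in \eqref{EqLD} shows that $G_k\ge0$. We also have $\zLD\le\sum_sp_sf_s^k+\ip{\omega^*}{x^k}$ and $\widehat\omega^k=\omega^{k+1}+\rho(z^k-z^{k-1})$. Together with \eqref{EqGamma}, these give
\begin{align*}
G_k-\Gamma&\le\ip{\omega^*-\widehat\omega^k}{x^k-z^*}\\
&=\tfrac1\rho\ip{\omega^*-\omega^{k+1}}{\omega^{k+1}-\omega^k}+\rho\ip{z^*-z^k}{z^k-z^{k-1}}\\
&=\tfrac1{2\rho}(E_k-E_{k+1})-\tfrac\rho2r_k^2.
\end{align*}
Summing, we find $k\le N$ with $G_k+\frac\rho2r_k^2\le\Gamma+R^2/(2\rho N)\le2\Gamma$.

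The bound $\phi^{k+1}$ is the value of $\phi$ at $\omega^{k+1}+\alpha\rho(x^k-z^k)$. This multiplier has mean zero and equals $\widehat\omega^k+v$ with $\norm v\le\rho r_k$. If $\widehat x$ collects the first-stage parts of the minimizing columns, then $\phi^{k+1}\ge\phi(\widehat\omega^k)+\ip v{\widehat x}$. Since $\ip{\widehat\omega^k}{z^*}=-\ip v{z^*}$,
\[
\zLD-\phi^{k+1}\le G_k+\ip v{z^*-\widehat x}\le2\Gamma+2D\sqrt{\rho\Gamma}\le\frac{6\rho D^2}{(\tm+3)^{1/4}}.\qedhere
\]
\end{proof}

\subsection{The inner loop in terms of cuts}

To a column $(x,f)$ we associate the affine function $\ell(\omega)=-f-x^\top\omega$, which we call its \emph{cut}. Conversely, a cut $\ell$ determines the column $(-\nabla\ell,-\ell(0))$. The MILP in Algorithm~\ref{Alg} returns a cut that is largest at $\widehat\omega$. The next lemma describes the QP.

\begin{lemma}\label{LemQP}
Let $z^{k-1}=0$ and $\omega'\in\R^n$. Suppose that $(\omega_s^k-\omega')/\rho$ is a convex combination of gradients of cuts that are largest at $\omega'$ among the cuts of $V_s$. Then the QP has a unique solution, and it satisfies $\omega_s^k+\rho x=\omega'$.
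\end{lemma}

\begin{proof}
The same convex combination of columns is a point $(x,f)$ with $\omega_s^k+\rho x=\omega'$. The gradient of the QP objective there is $(\omega',1)$. By hypothesis, $(x,f)$ minimizes this linear function over $\conv(V_s)$, so it is optimal. Strict convexity determines $x$, and the optimal value then determines $f$.
\end{proof}

\section{The lower bound}\label{Sec3}

Throughout, $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise. We fix $\eta:=2^{-8}$ and $\delta:=\eta/4$.

\subsection{A long path in low dimension}

We need exponentially many unit vectors that behave like an orthonormal system when tested against sums over intervals. We combine the Haar basis with random sign vectors. Compressing a factorization of the triangular matrix of ones by random projection is a known idea, and it bounds the approximate rank of that matrix by the cube of the logarithm of its order; see \cite{ALSV}. Here one factor must also consist of the partial sums of the other.

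\begin{lemma}\label{LemHaar}
For every even $h\ge2$ there are unit vectors $u_0,\dots,u_{2^h-1}$ in dimension $O(h^3)$ such that, for every index $m$ and every interval $I$ of indices,
\begin{equation}\label{EqHaar}
\Big|u_m^\top\sum_{i\in I}u_i-[m\in I]\Big|\le\delta.
\end{equation}
The absolute value of each coordinate of $u_m$ does not depend on $m$. The coordinates of $\sum_{i<b}u_i$ are dyadic rationals with $O(h)$ bits, computed from $b$ by a Boolean circuit of size polynomial in $h$.
\end{lemma}

\begin{proof}
For $l=1,\dots,h$, split the indices into consecutive blocks of length $2^l$, and let $\pi_l(m):=\lfloor m/2^l\rfloor$. Let $\sigma_l(m)$ be $1$ on the first half of each block and $-1$ on the second half. The sum $\tau_l(b):=\sum_{m<b}\sigma_l(m)$ lies in $[0,2^{l-1}]$, and complete blocks contribute zero to it. Since the Haar functions form an orthonormal basis,
\[
[m=i]=2^{-h}+\sum_l2^{-l}\sigma_l(m)\sigma_l(i)[\pi_l(m)=\pi_l(i)].
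\]
Summing over $i<b$ gives
\begin{equation}\label{EqPrefix}
[m<b]=b2^{-h}+\sum_l2^{-l}\sigma_l(m)\tau_l(b)[\pi_l(m)=\pi_l(b)].
\end{equation}

Let $L:=6h^2/\delta^2$, and choose integers $n_l\in[L,4L)$ such that $2^ln_l$ is a power of four. Draw $\psi_{l,i}\in\{0,1\}^h$ independently and uniformly. Identifying an integer $\pi$ with its vector of $h$ bits, define
\[
v_{l,\pi}:=n_l^{-1/2}\big((-1)^{\psi_{l,i}^\top\pi}\big)_{i=1}^{n_l},\qquad
u_m:=\Big(2^{-h/2},\ \big(2^{-l/2}\sigma_l(m)v_{l,\pi_l(m)}\big)_{l=1}^h\Big).
\]
Then $\norm{u_m}=1$ and
\[
\sum_{i<b}u_i=\Big(b2^{-h/2},\ \big(2^{-l/2}\tau_l(b)v_{l,\pi_l(b)}\big)_{l=1}^h\Big).
\]
These formulas prove every claim except \eqref{EqHaar}. By \eqref{EqPrefix},
\[
u_m^\top\sum_{i<b}u_i-[m<b]=\sum_{l:\,\pi_l(m)\ne\pi_l(b)}2^{-l}\sigma_l(m)\tau_l(b)\,v_{l,\pi_l(m)}^\top v_{l,\pi_l(b)}.
\]
The right side is a combination of independent uniform signs, one for each pair $(l,i)$ involved. Its squared coefficients sum to at most $h/(4L)$. By Hoeffding's inequality, it exceeds $\delta/2$ in absolute value with probability at most $2\exp(-\delta^2L/(2h))=2e^{-3h}$. It vanishes for $b=0$, and there are $4^h$ other pairs $(m,b)$. Since $2\cdot4^he^{-3h}<1$, some choice of the $\psi_{l,i}$ makes every error at most $\delta/2$. An interval is a difference of two prefixes, so \eqref{EqHaar} follows.
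\end{proof}

\subsection{A chain of cuts}

Next we construct the points $w^k$ that FW-PH will visit and the cuts $\ell_j$ that it will find. The value $\ell_j(w^k)$ will be close to
\begin{equation}\label{EqPattern}
m_{jk}:=\begin{cases}
0&\text{if }k>j,\\
1&\text{if }k=j,\\
3/4&\text{if $k\le j-2$ and $j$ is even},\\
1/2&\text{otherwise}.
\end{cases}
\end{equation}
Approximate values are enough to control the MILPs. To control the QPs, we need recent cuts to vanish exactly and older cuts to stay nonpositive.

\begin{lemma}\label{LemChain}
Let $T\ge1$ and $N\ge2$ be integers, and let $J:=NT$. For some $\bar n=O(T\log^3N)$ there are points $w^0=0,w^1,\dots,w^J$ in $\R^{\bar n}$ and affine functions $\ell_0,\dots,\ell_{J-1}$, with gradients $a_j$, that have the following properties.
\begin{enumerate}
\item[(i)] $|\ell_j(w^k)-m_{jk}|\le1/50$ for all $j$ and $k$.
\item[(ii)] $\ell_j(w^k)\le0$ for $k>j$, with equality if $j<k\le j+T+2$.
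\item[(iii)] If $k<k'\le k+T$, then $w^k-w^{k'}=\sum_j\lambda_ja_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le\frac74(k'-k)$, where the sum is over indices $j<k'$ with $\ell_j(w^{k'})=0$. Moreover, $w^1=-a_0$.
\item[(iv)] $|a_j|\le4\beta$ componentwise, for a dyadic unit vector $\beta$ with entries in $(0,1/8]$.
\item[(v)] The coefficients of $\ell_j$ are dyadic rationals with $O(\log(NT))$ bits, computed from $j$ by a circuit of size polynomial in $T$ and $\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q:=T+2$. Let $P$ and $2^h$ be the least powers of four with $P\ge2Q+2$ and $2^h\ge N$. Let $H_0,\dots,H_{4P-1}$ be the rows of the normalized Sylvester-Hadamard matrix of order $4P\ge64$. They are orthonormal and have entries $\pm(4P)^{-1/2}$. Using the vectors of Lemma~\ref{LemHaar}, put
\[
\xi_{k,r}:=H_{4(k\bmod P)+r}\otimes u_{\lfloor k/P\rfloor},\qquad 0\le k<J+Q,\quad 0\le r\le3.
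\]
This is well defined because $J+Q\le NP$. The dimension is $\bar n=O(Ph^3)$. All $\xi_{k,r}$ have the same vector $\beta$ of absolute values, and $\beta$ is as described in (iv).

For an expression built from inner products of the $\xi_{k,r}$, call its \emph{nominal} value the value it would have if these vectors were orthonormal. If $|k-k'|<P$, then $\xi_{k,r}^\top\xi_{k',r'}$ equals its nominal value.

\emph{The points and the cuts.} Let $\Lambda$ and $A$ be the lower triangular matrices, indexed by $0,\dots,J-1$, whose only nonzero entries are
\begin{align*}
\Lambda_{jj}&=1,&\Lambda_{j,j-1}&=\tfrac12,&\Lambda_{j,j-2}&=\tfrac14\quad(j\text{ odd}),\\
A_{jj}&=1,&A_{j,j-1}&=-\tfrac12,&A_{j,j-2}&=\tfrac14\quad(j\text{ even}).
\end{align*}
Entries with a negative index are read as zero. Multiplication shows that $A=\Lambda^{-1}$. The absolute row and column sums of both matrices are at most $7/4$, and $m_{jk}=\sum_{i\ge k}A_{ji}$. Define
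\begin{gather}
d_j:=\frac12\sum_{r=0}^3\xi_{j,r}+2\eta\sum_{r=0}^2\Lambda_{j,j-r}\,\xi_{j+Q-r,r},\qquad w^k:=\sum_{j<k}d_j,\label{EqSteps}\\
e_j(w):=d_j^\top(w^{j+1}-w),\qquad\ell_j:=\sum_iA_{ji}e_i.\notag
\end{gather}
The second sum in $d_j$ will make each cut slightly negative before the errors of Lemma~\ref{LemHaar} can affect it.

\emph{Nominal values.} Nominally, $1\le\norm{d_j}^2\le1+6\eta^2$, and $d_j^\top d_i=\eta\Lambda_{j,i-Q}$ for $j<i$. For $k\le j$ we have $e_j(w^k)=\sum_{i=k}^jd_j^\top d_i$, whose nominal value lies in $[1,1+2\eta]$. For $k>j$ we have $e_j(w^k)=-\sum_{j<i<k}d_j^\top d_i$. Since $Q\ge3$, its nominal value is $-\eta\sum_{i<k-Q}\Lambda_{ji}$, which lies in $[-2\eta,0]$. Because $A\Lambda$ is the identity,
\begin{equation}\label{EqNominal}
\text{the nominal value of }\ell_j(w^k)\text{ is }-\eta\,[k>j+Q]\qquad\text{for all }k>j.
\end{equation}

\emph{Errors.} Let $I$ be an interval, and consider $\xi_{k,r}^\top\sum_{i\in I}d_i$. Only the terms with second index $r$ and first index congruent to $k$ modulo $P$ contribute. Those from the first sum in \eqref{EqSteps} involve an interval of the vectors $u_m$, with common coefficient $1/2$. For those from the second sum, $i$ has fixed parity because $P$ is even. Their coefficient $2\eta\Lambda_{i,i-r}$ is therefore constant for $i\ge r$ and zero for $i<r$. They too involve an interval of the $u_m$, with a common coefficient of at most $2\eta$.

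By \eqref{EqHaar}, the inner product is thus within $(1/2+2\eta)\delta$ of its nominal value. The coefficients in $d_j$ sum to at most $2+7\eta/2$. Hence each $e_j(w^k)$ is within $2\delta$ of its nominal value, and each $\ell_j(w^k)$ is within $7\delta/2<\eta$ of its nominal value.

\emph{The five properties.} We have shown that $|e_i(w^k)-[k\le i]|\le2\eta+2\delta$. Therefore $|\ell_j(w^k)-m_{jk}|\le\frac74\cdot\frac52\eta<1/50$, which is (i).

For $k>j+Q$, the error bound and \eqref{EqNominal} give $\ell_j(w^k)<0$. For $j<k\le j+Q$, the expressions above for $\ell_j(w^k)$ involve only $d_{j-2},\dots,d_{j+Q-1}$. The first indices of the vectors $\xi$ in these steps differ by at most $2Q+1<P$. So $\ell_j(w^k)$ equals its nominal value, which is zero. This proves (ii).

Taking gradients in $e_i=\sum_j\Lambda_{ij}\ell_j$ gives $-d_i=\sum_j\Lambda_{ij}a_j$. In particular, $w^1=d_0=-a_0$. Summing over $k\le i<k'$ expresses $w^k-w^{k'}$ with nonnegative weights of total at most $\frac74(k'-k)$. The indices used satisfy $k-2\le j<k'$, so $\ell_j(w^{k'})=0$ by (ii). This proves (iii).

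Property (iv) holds because $a_j$ is a combination of the $\xi_{k,r}$ whose coefficients have absolute sum at most $\frac74(2+7\eta/2)<4$. Finally, (ii) gives $\ell_j(w)=a_j^\top(w-w^{j+1})$. The part of $w^{j+1}$ along each of the $4P$ Hadamard rows is a combination of at most two interval sums of the $u_m$. Hence (v) follows from Lemma~\ref{LemHaar}.
\end{proof}

\subsection{The behavior of FW-PH}

\begin{proposition}\label{PropMain}
Let $T\ge1$, $N\ge2$, and $\bar\rho\ge2T$ be integers. There is an SMIP with three equally likely scenarios, $n=O(T\log^3N)$ continuous first-stage variables, relatively complete mixed-binary recourse, and encoding length polynomial in $T$, $\log N$, and $\log\bar\rho$, for which the following hold.
\begin{enumerate}
\item The set $X$ is a box with $D\le9$, and some optimal multiplier has $\norm{\omega_s^*}\le3$ for all $s$.
\item For every $\rho\in[2,\bar\rho]$, exact PH started from $\omega^0=0$ and the scenario minimizers produces an optimal multiplier in its first iteration.
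\item For all $\tm\le T$, $\alpha\in[0,1]$, and $\rho\in[2\tm,\bar\rho]$, FW-PH with the standard initialization satisfies
\[
\phi^k\le\zLD-1/15\qquad\text{for }k=1,\dots,N.
\]
This holds for every choice of optimal subproblem solutions. It remains true if each iteration uses its own penalty from $[2\tm,\bar\rho]$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The instance.} Take the objects of Lemma~\ref{LemChain}. Let $n:=\bar n+2$ and $X:=[-4\beta,4\beta]\times[-1,1]^2$, so that $D=2\sqrt{18}<9$. Write a multiplier as $(w,\mu,\nu)$ with $w\in\R^{\bar n}$, and let $g$ be the maximum of the cuts
\begin{equation}\label{EqCuts}
\ell_0(w),\ \dots,\ \ell_{J-1}(w),\qquad 0,\qquad\tfrac78+\mu,\qquad\tfrac78-\mu,\qquad2+\nu.
\end{equation}
The \emph{regular} columns of scenario 2 are the columns of these cuts. Their first-stage parts lie in $X$ by (iv). The regular columns of scenario 3 are their mirror images $(-x,f)$, and scenario 1 has the single regular column $(0,0)$.

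In every scenario we also allow the first-stage part of a regular column to be replaced by any point of $X$, at a surcharge of $M:=100(N+1)\bar\rho$. This makes recourse relatively complete. At a multiplier of norm less than $M/D$, a surcharged column is strictly worse than the regular column it came from. Every multiplier formed in the first $N$ iterations has norm at most $(N+1)\bar\rho D<M/D$, and so do the other multipliers used below. At all of them,
\[
\phi_1(\omega)=0,\qquad\phi_2(\omega)=\phi_3(-\omega)=-g(\omega).
\]

To write this as an SMIP, let the second stage contain binary variables for the inputs and gates of a circuit that computes a regular column $(x',f')$ from its index. Unused indices give $(0,0)$. Each gate is enforced by a constant number of linear inequalities, and $x'$ and $f'$ are linear in the output bits. Add a binary variable $y_0$ and the constraints $-2y_0\mathbf 1\le x-x'\le2y_0\mathbf 1$, and take the cost to be $f'+My_0$. By (v), the encoding length is as stated.

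\emph{Claims 1 and 2.} Let $\theta:=1-7/(8\ell_0(0))$, which lies in $(0,1/7)$ by (i). Put $w^*:=\theta w^1=-\theta a_0$. Then $\ell_0(w^*)=7/8$ by (ii). For $j\ge1$,
\[
\ell_j(w^*)\le(1-\theta)m_{j0}+\theta m_{j1}+\tfrac1{50}\le\tfrac34+\tfrac1{50}.
\]
So $g(w^*,0,\nu)=7/8$ for all $\nu\le-2$. For $\nu\in[-\bar\rho,-2]$, the multiplier with $\omega_1=0$ and $\omega_2=-\omega_3=(w^*,0,\nu)$ has dual value $-7/12$. The columns of the cuts $7/8\pm\mu$ average to $(0,-7/8)$, so $z=0$ attains the same value in the minimization in \eqref{EqLD}. Thus $\zLD=-7/12$, and these multipliers are optimal. Taking $\nu=-2$ and using $\norm{w^*}\le4/7$ proves claim 1.

The largest cut at the origin is $2+\nu$, and it is the only one. The scenario minimizers are therefore $x_1^0=0$ and $x_2^0=-x_3^0=(0,0,-1)$. It follows that $z^0=0$, $\omega_1^1=0$, and $\omega_2^1=-\omega_3^1=(0,0,-\rho)$.

For exact PH, apply Lemma~\ref{LemQP} with $V_2=C_2$ and $\omega'=(w^*,0,-\rho)$. Put weight $\theta/\rho$ on $\ell_0$, and split the remaining weight equally between the cuts $7/8\pm\mu$. Scenario 3 gives the mirror image and scenario 1 gives $x=0$. Hence $z^1=0$ and $\omega^2=(0,\omega',-\omega')$, which is optimal.

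\emph{Claim 3.} Let $\rho_0$ be the penalty used in Line 1, and put $\bar w^i:=(w^i,0,-\rho_0)$. By (i), no $\ell_j$ is constant. So the cheapest column of scenario 2 with first-stage part $x_1^0=0$ is that of the zero cut. The initial set $V_2$ thus consists of the cuts $2+\nu$ and $0$.

We show by induction that the following hold at the start of iteration $k$, where $i_k:=(k-1)\tm$:
\begin{itemize}
\item $z^{k-1}=0$, $x_1^{k-1}=0$, $\omega_1^k=0$, and scenario 3 mirrors scenario 2;
\item $\omega_2^k=\bar w^{i_k}$, and $V_2$ consists of the cuts $2+\nu$, $0$, and $\ell_j$ for $j<i_k$.
\end{itemize}
They hold for $k=1$. Assume them for some $k\le N$. Scenario 1 stays at $x=0$, so it is enough to show that each subproblem of scenario 2 has a unique optimal pair $(x,f)$, and to identify it.

We begin with the MILPs. At $\bar w^i$, where $i<J$, property (i) gives $\ell_i\ge49/50$, while every other cut in \eqref{EqCuts} is at most $7/8$. Now let $i'<i$. From \eqref{EqPattern} we have $m_{ii}-m_{ii'}\ge1/4$, and $m_{ji}\le m_{ji'}$ for $j\ne i$. Along the direction $\bar w^i-\bar w^{i'}$, the slope of $\ell_i$ is therefore at least $1/4-2/50$, and the slope of every other cut is at most $2/50$. Consequently,
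\begin{equation}\label{EqOracle}
\begin{gathered}
\text{at }\bar w^i+\gamma(\bar w^i-\bar w^{i'})\text{ with }\gamma\ge0,\\
\ell_i\text{ is the unique largest cut, and }\ell_i\ge49/50.
\end{gathered}
\end{equation}
The first MILP of iteration $k$ is solved at $\omega_2^k+\alpha\rho x_2^{k-1}$. For $k\ge2$, the vector $x_2^{k-1}$ is a positive multiple of $\bar w^{i_k}-\bar w^{i_{k-1}}$, so \eqref{EqOracle} applies. For $k=1$, the extra term only lowers the cut $2+\nu$. In both cases the MILP returns $\ell_{i_k}$, and $\phi_2^k\le-49/50$.

Now suppose that the first $t\le\tm$ MILPs of this iteration have returned $\ell_{i_k},\dots,\ell_{i_k+t-1}$. By (ii) and $\rho_0\ge2$, every stored cut is nonpositive at $\bar w^{i_k+t}$. The largest stored cuts there are thus those that vanish, and they include the zero cut. By (iii), $\omega_2^k-\bar w^{i_k+t}$ is a nonnegative combination of their gradients with total weight at most $7t/4\le\rho$. Put the remaining weight on the zero cut. Lemma~\ref{LemQP} shows that the QP solution satisfies $\omega_2^k+\rho x=\bar w^{i_k+t}$. If $t<\tm$, the next MILP is solved at this point and returns $\ell_{i_k+t}$.

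By uniqueness, scenario 3 again mirrors scenario 2. Hence $z^k=0$ and $\omega_2^{k+1}=\bar w^{i_{k+1}}$, which completes the induction. For every $k\le N$,
\[
\phi^k\le-\tfrac23\cdot\tfrac{49}{50}=\zLD-\tfrac7{100}<\zLD-\tfrac1{15}.
\]
We used only that each penalty lies in $[2\tm,\bar\rho]$.
\end{proof}

Take $T=\tm$ and $\rho=\bar\rho=2\tm$, and let $N$ grow. Proposition~\ref{PropMain} then shows that the number of iterations needed to reach a gap $\varepsilon$ is not bounded by any polynomial in the encoding length, $1/\varepsilon$, $D$, $\norm{\omega^*}$, $\rho$, $1/\rho$, and $\tm$. For fixed $\tm$, the stall lasts $\exp(\Omega(n^{1/3}))$ iterations.

The same instance can be adapted to any given penalty $\rho>0$. Multiplying all costs and the penalty by a common factor multiplies the multipliers and bounds by that factor, and leaves the first-stage iterates unchanged. With the factor $\rho/(2\tm)$, we obtain
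\[
\zLD-\max_{k\le N}\phi^k\ge\frac{\rho}{30\,\tm}\ge\frac{\rho D^2}{2430\,\tm}.
\]
On the rescaled instance, $z^*=0$ and the optimal multiplier of claim 2 give $R\le\rho$, whatever $N$ is. For fixed $\tm$, therefore, the gap in Proposition~\ref{PropUpper} can be improved by at most a constant factor, even if any polynomial number of iterations is allowed.

\section{Binary First-Stage Variables}\label{Sec4}

The first-stage variables of Section~\ref{Sec3} are continuous, and their ranges differ greatly. We now show that FW-PH can also stall when $X=\{0,1\}^n$. For this we use a warm start, which the convergence theorem of \cite{FWPH} permits, in place of the standard initialization.

\begin{proposition}\label{PropBinary}
Let $T\ge1$ and $N\ge2$ be integers. There is $n=O(T\log^3N\log(NT))$ such that, for every integer $\bar\rho\ge10(n+1)T$, there is an SMIP with $X=\{0,1\}^n$, two equally likely scenarios, relatively complete recourse, and encoding length polynomial in $T$, $\log N$, and $\log\bar\rho$, for which the following hold.
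\begin{enumerate}
\item Some optimal multiplier has $\norm{\omega_s^*}\le2$ for both $s$.
\item There is an initialization with $\omega^0=0$, $O(n)$ columns per scenario, and a common first-stage point, from which FW-PH satisfies $\phi^k\le\zLD-1/10$ for all $k\le N$, whenever $\tm\le T$, $\alpha\in[0,1]$, and $10(n+1)\tm\le\rho\le\bar\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
Translating $X$ changes neither the multipliers nor the bounds $\phi^k$, so we work with $X=\{\pm\frac12\}^n$. We keep the coordinates $(w,\mu)$ and the cuts $\ell_j$ and $7/8\pm\mu$. Their gradients have entries in $[-1,1]\cap2^{-b}\mathbb Z$, where $1\le b=O(\log(NT))$.

\emph{Encoding the cuts.} Replace each of the $\bar n+1$ coordinates by a block of $b+1$ groups of four coordinates, with the groups numbered $0,\dots,b$. Thus $n=4(b+1)(\bar n+1)$. Let $B:\R^n\to\R^{\bar n+1}$ map each block to $\sum_i2^{-i-1}\Sigma_i$, where $\Sigma_i$ is the sum of the entries in group $i$. Then $BB^\top=\kappa I$ with $1\le\kappa\le4/3$, and $\Pi:=B^\top B/\kappa$ is the orthogonal projector onto $(\ker B)^\perp$.

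Four signs can sum to $0$ or $\pm2$. So binary expansion gives, for each cut $\ell$, a vector $\chi_\ell\in\{\pm1\}^n$ with $B\chi_\ell=\nabla\ell$. Choose opposite vectors for the two cuts $7/8\pm\mu$. The \emph{lifted cut} $\widehat\ell(\omega):=\ell(0)+\frac12\chi_\ell^\top\omega$ satisfies
\begin{equation}\label{EqLift}
\widehat\ell(2B^\top v)=\ell(v)\qquad\text{for all }v\in\R^{\bar n+1}.
\end{equation}

\emph{Replacing the zero cut.} Let $\chi^0$ equal $(1,1,-1,-1)$ in every group. Let $Z$ be the set of sign vectors in $\ker B$ that agree with $\chi^0$, or with $-\chi^0$, outside two consecutive groups of one block. Then $Z=-Z$ and $|Z|=O(n)$. By averaging, $\conv(Z)$ contains the following vectors, extended by zeros:
\begin{itemize}
\item $(1,1,-1,-1)$, $(1,-1,1,-1)$, and $(1,-1,-1,1)$, placed in any one group;
\item for $0\le i<b$, the vector with entries $1/2$ in group $i$ and $-1$ in group $i+1$ of any one block.
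\end{itemize}
For the second kind, average the four sign patterns with exactly one $-1$ in group $i$.

The vectors of the first kind have norm $2$. They are orthogonal to each other and to those of the second kind. Within a block, a combination of the second kind with coefficient vector $\gamma$ has norm $2\norm{(\gamma,0)/2-(0,\gamma)}\ge\norm\gamma$. Hence any combination of the listed vectors is at least as long as its coefficient vector. There are $4(b+1)-1$ of them per block, so they form a basis of $\ker B$.

For a sign vector $\chi$, the vector $\Pi\chi-\chi$ lies in $\ker B$ and has norm at most $\sqrt n$. Its coefficients in this basis have absolute sum at most $n$. Therefore
\begin{equation}\label{EqKernel}
\Pi\chi=\chi+\sum_{\chi'\in Z}\lambda_{\chi'}\chi'\qquad\text{with }\lambda\ge0\text{ and }\sum_{\chi'\in Z}\lambda_{\chi'}\le n.
\end{equation}
Call the functions $\frac12\chi^\top\omega$, $\chi\in Z$, the \emph{null cuts}. They vanish on the range of $B^\top$.

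\emph{The instance and the run.} The regular columns of the first scenario are those of the lifted cuts and the null cuts, and the second scenario is its mirror image. Add surcharged columns and formulate the SMIP as in Proposition~\ref{PropMain}, now with $M:=2n(N+1)\bar\rho$ and with unused indices giving a null cut.

By \eqref{EqLift}, the multipliers $\pm2B^\top(w^*,0)$ have dual value $-7/8$. Their norm is at most $2\sqrt\kappa\cdot4/7<2$. The columns of the lifted cuts $7/8\pm\mu$ average to $(0,-7/8)$. So $\zLD=-7/8$, and claim 1 holds.

Start FW-PH with $\omega^0=0$, with the columns of the null cuts, and with $x_s^0=0$, the mean of their first-stage parts. Then $z^0=0$ and $\omega^1=0$. We repeat the induction of Proposition~\ref{PropMain} with $\bar w^i:=2B^\top(w^i,0)$. By \eqref{EqLift}, all statements about values of cuts remain true, with the null cuts in the role of the zero cut.

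It remains to check the weights in Lemma~\ref{LemQP}. With the coefficients $\lambda_j$ from (iii), for $t\le\tm$,
\[
\bar w^i-\bar w^{i+t}=\sum_j4\kappa\lambda_j\cdot\tfrac12\Pi\chi_{\ell_j}.
\]
By \eqref{EqKernel}, this is a nonnegative combination of gradients of stored cuts that vanish at $\bar w^{i+t}$. Its total weight is at most $\frac{16}3\cdot\frac74\,t(n+1)\le\rho$. Split the remaining weight equally between the null cuts of $\chi^0$ and $-\chi^0$. The induction goes through, and $\phi^k\le-49/50<\zLD-1/10$ for all $k\le N$.
\end{proof}

For fixed $\tm$, this stall lasts $\exp(\Omega(n^{1/4}))$ iterations.

\section{Conclusions and future work}\label{Sec5}

FW-PH converges for every penalty with as little as one MILP per scenario and iteration. We have shown that this guarantee has no polynomial counterpart. For fixed $\tm$ and $\alpha\in[0,1]$, the method quickly reaches a gap of order $\rho D^2$, and improving on that by a further constant factor can take $\exp(\Omega(n^{1/3}))$ iterations. The authors of \cite{FWPH} ask how the penalty might be varied to improve performance. On the instances of Proposition~\ref{PropMain}, no variation within $[2\tm,\bar\rho]$ changes the sequence of columns generated during the stall.

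These are worst-case results, and they do not conflict with the good performance reported in \cite{FWPH}. The constant in our dimension bound is large. The instances also contain numbers that are exponentially large or small, although their bit length is polynomial.

Three questions remain open. First, the largest gap that can persist lies between the orders $\rho D^2/\tm$ and $\rho D^2/\tm^{1/4}$, and we have not determined its dependence on $\tm$. Second, we do not know whether the exponent $1/3$ can be increased. Finally, we do not know whether Proposition~\ref{PropBinary} holds with the standard initialization.

\begin{thebibliography}{99}

\bibitem{ALSV} N.~Alon, T.~Lee, A.~Shraibman, and S.~Vempala. The approximate rank of a matrix and its algorithmic applications. In \emph{Proceedings of STOC}, 2013.

\bibitem{BO} N.~Belyak and F.~Oliveira. A novel dual-decomposition method for non-convex two-stage stochastic mixed-integer quadratically constrained quadratic problems. arXiv:2302.09872, 2023.

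\bibitem{FWPH} N.~Boland, J.~Christiansen, B.~Dandurand, A.~Eberhard, J.~Linderoth, J.~Luedtke, and F.~Oliveira. Combining progressive hedging with a Frank-Wolfe method to compute Lagrangian dual bounds in stochastic mixed-integer programming. \emph{SIAM J. Optim.}, 28, 2018. Numbering refers to arXiv:1702.00880.

\bibitem{SDMGS} N.~Boland, J.~Christiansen, B.~Dandurand, A.~Eberhard, and F.~Oliveira. A parallelizable augmented Lagrangian method applied to large-scale non-convex-constrained optimization problems. \emph{Math. Program.}, 175, 2019.

\bibitem{CS} C.~C. Car{\o}e and R.~Schultz. Dual decomposition in stochastic integer programming. \emph{Oper. Res. Lett.}, 24, 1999.

\bibitem{DG} M.~D\'iaz and B.~Grimmer. Optimal convergence rates for the proximal bundle method. \emph{SIAM J. Optim.}, 33, 2023.

\bibitem{HY} B.~He and X.~Yuan. On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. \emph{SIAM J. Numer. Anal.}, 50, 2012.

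\bibitem{Jaggi} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{Proceedings of ICML}, 2013.

\bibitem{Kiwiel} K.~C. Kiwiel. Efficiency of proximal bundle methods. \emph{J. Optim. Theory Appl.}, 104, 2000.

\bibitem{KLM} H.~Kothari, J.~Luedtke, and L.~Marshall. Aggregated column generation for two-stage stochastic mixed-integer programs. arXiv:2610.19181, 2026.

\bibitem{LM} J.~Liang and R.~D.~C. Monteiro. A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. \emph{SIAM J. Optim.}, 31, 2021.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. \emph{Math. Oper. Res.}, 16, 1991.

\bibitem{YFC} A.~Yurtsever, O.~Fercoq, and V.~Cevher. A conditional gradient-based augmented Lagrangian framework. In \emph{Proceedings of ICML}, 2019.

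\end{thebibliography}

\end{document}
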